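# Minimal Tandem Realizations of Time-variant Service and a Square-root Law for Random Sleep Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service of a tandem of time-variant links is readily computed by min-plus convolution, but little is known about the reverse direction. This paper asks how many links are needed to reproduce a given end-to-end service process exactly. We consider slotted time, a finite horizon, and work-conserving links with arbitrary non-negative capacities. We characterize the service processes of such tandems, derive a formula for the minimal number of links, and construct a minimal tandem in polynomial time. A transient latency requires a single link, whereas a stationary latency requires a number of links that grows linearly with the horizon. We then consider $n$ independent links with geometric wake-up times and Bernoulli service increments. With probability tending to one, the shortest tandem with the same end-to-end service has $\Theta(\sqrt n)$ links. This holds for all horizons from a constant multiple of $n$ up to $\exp(n^\gamma)$, for a small constant $\gamma>0$.

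## I. Introduction

A main strength of the network calculus is that systems in series can be replaced by one equivalent system [2]. For time-variant links, the equivalent system is described by a bivariate service process $S(\tau,t)$, which determines the departures for every arrival function. It therefore contains everything that end-to-end measurements can reveal about one sample path of the network.

The equivalent system is in general not a link. Becker and Fidler [1] encountered this fact when estimating the service of networks with sleep scheduling. A work-conserving link has an additive service process, but the convolution of additive processes is only super-additive [1, Lem. 1]. They observed significant deviations from additivity in tandems of two to four links with random sleep scheduling, and they identified stationary latencies as a second cause of super-additivity.

A deviation from additivity shows that one link cannot explain the observed service. This raises the question of how many links can. We call the smallest such number the *order* $N(S)$ of the service process. It is the largest hop count that can be inferred from $S$ if the system is known only to be a tandem.

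Measurement methods in the network calculus estimate the service without regard to the number of links [1], [3], while inverse problems in queueing theory commonly start from a stochastic model of the queues [4]. Minimal realization in max-plus algebra has been studied for time-invariant state-space models [5]. Closest to our setting is the result of Gaubert and Niv [6] that Monge matrices are, up to sign, the tropical transfer matrices of planar networks. Our criterion for the existence of a tandem is a triangular counterpart of this result. Their canonical network has, however, a size that is fixed by the dimension of the matrix. To our knowledge, the minimal number of links has not been determined before.

In this work, we first prove that $N(S)-1$ is the size of the largest *ladder*, a simple pattern in the second differences of $S$. The result applies to arbitrary non-negative capacities in slotted time over a finite horizon, and the proof constructs a minimal tandem.

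Secondly, we determine the order of a tandem of $n$ independent links that follow the random sleep scheduling model of [1]. For horizons from a constant multiple of $n$ up to $\exp(n^\gamma)$, it is $\Theta(\sqrt n)$ with high probability. Hence, a vanishing fraction of the number of links, with suitably chosen capacities, reproduces the response to every probe without error.

The second result depends on counting disjoint geodesics in the percolation model of Seppäläinen and Johansson [7], [8]. In related models, only a tight number of disjoint geodesics cross an $n\times n^{2/3}$ rectangle in a fixed direction [9], [10], which might suggest an order of $n^{1/3}$. The larger exponent is due to the extreme direction that corresponds to isolated packets. We therefore derive estimates that are uniform up to this direction.

The paper is organized as follows. Sec. II solves the minimal realization problem and applies the solution to latency-rate functions. Sec. III proves the square-root law. Techniques from earlier work are credited where they are used. Sec. IV concludes, and the appendix contains the proofs of the lemmas.

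## II. Realization of Service Processes

In this section, we represent service processes by their second differences (Sec. II-A), derive the minimal number of links (Sec. II-B), and compare transient and stationary latencies (Sec. II-C).

### A. Tandems, Paths, and Trips

Time is divided into slots $u=1,\dots,H$, where $H$ is the horizon. Link $l$ has capacity $Z_l(u)\ge0$ in slot $u$ and service process $S^l(\tau,t)=\sum_{u=\tau+1}^t Z_l(u)$. A tandem of $n\ge1$ links has the service process $S=S^1\otimes\dots\otimes S^n$, where
$$f\otimes g(\tau,t)=\min_{\tau\le u\le t}\{f(\tau,u)+g(u,t)\}.$$
It maps cumulative arrivals $A$ to the departures $\min_{\tau\le t}\{A(\tau)+S(\tau,t)\}$.

A *path* over $(\tau,t]$ is a non-decreasing map $\pi:\{\tau+1,\dots,t\}\to\{1,\dots,n\}$. It occupies the *cells* $(\pi(u),u)$, and its *cost* is the sum of their capacities. Expanding the convolution gives
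$$S(\tau,t)=\min_\pi\sum_{u=\tau+1}^t Z_{\pi(u)}(u).\tag{1}$$
A minimizing path is a *geodesic*. Paths are *disjoint* if they have no common cell.

For fixed $\tau$, the burst responses $D_l(u)=S^1\otimes\dots\otimes S^l(\tau,u)$ are determined by $D_1(u)=S^1(\tau,u)$, $D_l(\tau)=0$, and
$$D_{l+1}(u)=\min\{D_{l+1}(u-1)+Z_{l+1}(u),\,D_l(u)\}.\tag{2}$$

Now let $S(\tau,t)$ be any real function on $0\le\tau\le t\le H$ with $S(t,t)=0$, and put $S(\tau,t)=0$ for $\tau>t$. As is common for Monge matrices [11], we define the density
$$\nu(i,j)=S(i-1,j)-S(i,j)-S(i-1,j-1)+S(i,j-1)\tag{3}$$
for $1\le i\le j\le H$. Summation yields
$$S(\tau,t)=\sum_{\tau<i\le j\le t}\nu(i,j),\tag{4}$$
and for $\tau<\tau'\le t<t'$
$$S(\tau,t')+S(\tau',t)-S(\tau,t)-S(\tau',t')=\sum_{\tau<i\le\tau'}\ \sum_{t<j\le t'}\nu(i,j).\tag{5}$$

**Lemma 1 (Exchange of paths).** *Let $S$ be the service process of a tandem and $\tau<\tau'\le t<t'$.*

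*i) The expression in Eq. (5) is non-negative.*

*ii) It is zero if geodesics $\pi$ over $(\tau,t]$ and $\pi'$ over $(\tau',t']$ satisfy $\pi(u)\le\pi'(u+1)$ for some $u\in[\tau',t]$. In particular, it is zero if they are not disjoint.*

A pair $a=(i_a,j_a)$ with $\nu(a)>0$ is a *trip* with entry $i_a$, exit $j_a$, and length $j_a-i_a+1$. It can be viewed as an opportunity to deliver, in slot $j_a$, an amount $\nu(a)$ of data that arrived by slot $i_a$.

We write $a\prec b$ if $i_a<i_b$ and $j_a<j_b$. Trips $(i_1,j_1)\prec\dots\prec(i_k,j_k)$ form a *chain* of size $k$. The chain is a *ladder* if
$$i_k\le j_1+k-2.\tag{6}$$
Any chain whose last entry precedes its first exit is a ladder. Removing the first trip of a ladder leaves a ladder, since $j_2\ge j_1+1$. The empty ladder has size zero.

### B. Minimal Number of Links

**Theorem 1 (Minimal realization).** *A function $S$ with $S(t,t)=0$ is the service process of a tandem over the horizon $H$ if and only if $\nu\ge0$. In this case, the minimal number of links is*
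$$N(S)=1+\max\{k:\ S\text{ has a ladder of size }k\}.$$
*A minimal tandem can be computed with a number of arithmetic operations that is polynomial in $H$. Its capacities are integers if $S$ is integer-valued.*

The necessity of $\nu\ge0$ follows from Lem. 1 i) and $\nu(i,i)=S(i-1,i)\ge0$. We prove the remaining statements in two steps.

*1) Lower Bound:* Consider a tandem of $n$ links and a ladder of size $k\ge1$. Put $(\tau_0,t_0)=(i_1-1,j_1-1)$ and $(\tau_s,t_s)=(i_s,j_s)$ for $1\le s\le k$. Let $\pi_s$ be a geodesic over $(\tau_s,t_s]$, and let $u_s=j_1-1+s$.

The integer sequences $\tau_s$ and $t_s$ are strictly increasing. Hence $t_s\ge t_0+s=u_s$, and Eq. (6) gives $\tau_s\le i_k-(k-s)\le u_s-1$. In particular, $u_{s-1}\in[\tau_s,t_{s-1}]$.

For the intervals with indices $s-1$ and $s$, the sum in Eq. (5) includes $\nu(i_s,j_s)>0$. Lem. 1 ii) therefore implies
$$\pi_0(u_0)>\pi_1(u_1)>\dots>\pi_k(u_k),$$
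so that $n\ge k+1$.

*2) Construction:* Assume $\nu\ge0$, and let $n-1$ be the largest size of a ladder. We schedule trip $a$ on link $l$ in slot
$$e_l(a)=\min\bigl(\{j_a\}\cup\{i_{a_l}-l+1:\ a=a_1\prec\dots\prec a_l\}\bigr).\tag{7}$$
Clearly $e_1(a)=i_a$. Dropping the last trip of a chain shows that $e_l(a)\le e_{l+1}(a)$. Further, $e_n(a)=j_a$, because a chain with $i_{a_n}-n+1<j_a$ would be a ladder of size $n$. We define the capacities
$$Z_l(u)=\sum_{a:\,e_l(a)=u}\nu(a),\qquad l=1,\dots,n.\tag{8}$$

The schedule has the property that no link serves a trip while a trip with a later entry is left waiting. This is the priority rule of multi-line queues [12]. The output orders of priority queues without timing constraints are studied in [13].

**Lemma 2 (Priority).** *If $i_a<i_b$ and $e_l(b)\le e_{l+1}(a)$, then $e_{l+1}(b)\le e_{l+1}(a)$.*

To verify the construction, fix $\tau$ and let $D_l(u)$ be the sum of $\nu(b)$ over all trips with $i_b>\tau$ and $e_l(b)\le u$. Then $D_1(u)=S^1(\tau,u)$ and $D_l(\tau)=0$. Also, $D_{l+1}(u)$ is at most each of the two terms in Eq. (2).

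If $D_{l+1}(u)$ is smaller than the first term, some trip $a$ with $i_a\le\tau$ has $e_{l+1}(a)=u$. By Lem. 2, every trip counted in $D_l(u)$ is then also counted in $D_{l+1}(u)$. Thus Eq. (2) holds, and the tandem has the service $D_n(t)$, which equals $S(\tau,t)$ by Eq. (4).

Finally, Eq. (7) can be evaluated by the recursion
$$e_{l+1}(a)=\min\Bigl\{j_a,\ \min_{b\succ a}e_l(b)-1\Bigr\}.$$
The order is the first $l$ for which $e_l(a)=j_a$ for all trips. There are at most $H^2$ trips and no chain has more than $H$ of them, so the computation is polynomial. ∎

### C. Transient and Stationary Latencies

Th. 1 shows that super-additivity does not suffice for a realization. The function $\lfloor(t-\tau)/2\rfloor$ is super-additive, but it has $\nu(1,3)=-1$.

The theorem also separates the two latency-rate functions of [1]. Let $R>0$, and let $T$ be an integer with $1\le T<H$. The transient function $R[t-\max\{\tau,T\}]_+$ is additive and has order one. The stationary function $R[t-\tau-T]_+$ has the trips $(s,s+T)$ for $s=1,\dots,H-T$. Together they form a ladder, so that
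$$N(S)=H-T+1.\tag{9}$$
Consequently, no fixed tandem realizes a stationary latency for all horizons, even if the latency is a single slot.

## III. Tandems with Random Sleep Scheduling

We now evaluate the order of a random tandem. After stating the result (Sec. III-A), we obtain the lower bound from isolated packets (Sec. III-B). The upper bound is based on a local estimate for chains (Sec. III-C) and a covering argument (Sec. III-D).

### A. Square-root Law

We use $n$ independent copies of the model in [1, Sec. II-B], with fixed parameters $p\in(0,1]$ and $q\in(0,1)$. Link $l$ has a wake-up time $T_l$ with $\mathsf P[T_l=\upsilon]=p(1-p)^\upsilon$ for $\upsilon\ge0$. Its capacities are zero for $u\le T_l$, and afterwards they are independent Bernoulli trials with parameter $q$. A cell with capacity zero is an *outage*.

Put $\alpha=(1-q)/q$ and $L_0=\alpha n$. Once the links are awake, $L_0$ is the mean end-to-end delay of an isolated packet.

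**Theorem 2 (Square-root law).** *Let $\gamma=10^{-4}$. There are constants $c,C>0$, depending only on $q$, such that for all $n\ge n_0(p,q)$ and all horizons $2L_0\le H\le\exp(n^\gamma)$*
$$\mathsf P\bigl[c\sqrt n\le N(S)\le C\sqrt n\,\bigr]\ge1-\exp(-n^\gamma).$$

The minimal tandem is computed from the entire sample path. Its capacities are integers, but they need not be binary or independent.

Some upper limit on the horizon is necessary. Suppose that in $n$ consecutive slots the only outages are on link $n$ in the first slot, on link $n-1$ in the second, and so on. The service within this window is $[t-\tau-1]_+$, so Eq. (9) gives $N(S)=n$. For fixed $n$, such a window occurs almost surely as $H\to\infty$.

For the proof, we first remove the sleep phase. Except with probability $n(1-p)^{n^{1/4}}$, all wake-up times are at most $n^{1/4}$. By Eq. (3), the trips with entry larger than $n^{1/4}$ then agree with those of the same tandem without sleep. The other trips of a ladder form an initial segment of size at most $n^{1/4}$. By Th. 1, the two orders differ by at most $n^{1/4}$.

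Hence, we may assume that all $Z_l(u)$, $u\in\mathbb Z$, are independent Bernoulli trials with parameter $q$. In the sequel, $n$ is large and $c,C$ denote positive constants that depend only on $q$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

### B. Isolated Packets

A single packet that is offered to link $l$ in slot $\tau+1$ waits $G_l,G_{l+1},\dots$ slots at the successive links. These waiting times are independent and geometric with mean $\alpha$. By Eq. (2),
$$S^l\otimes\dots\otimes S^{l'}(\tau,t)=0\iff t-\tau\le G_l+\dots+G_{l'}.\tag{10}$$
A packet offered to link 1 in slot $s$ leaves the tandem in slot $f(s)=s+G_1+\dots+G_n$. By Eq. (4), $f(s)$ is the earliest exit among the trips with entry at least $s$.

Let $B=\sqrt{2\,\mathsf{Var}[G_1]}$, and consider the positive multiples $s\le L_0/2$ of $\lceil3B\sqrt n\rceil$. Call $s$ *regular* if its packet satisfies
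$$|G_1+\dots+G_l-\alpha l|\le B\sqrt n\quad\text{for all }l\le n.$$
By Kolmogorov's inequality, this event has probability at least $1/2$. It depends only on the cells $(l,u)$ with $|u-s-\alpha l|\le B\sqrt n+\alpha$, and these sets are disjoint for different $s$. Thus there are at least $c\sqrt n$ regular slots, except with probability $e^{-c\sqrt n}$.

For consecutive regular slots $s<s'$ we have $L_0/2<f(s)<f(s')\le H$. Therefore, there is a trip with exit $f(s)$ and entry in $[s,s')$. These trips form a chain in which all entries precede all exits, which is a ladder. The lower bound of Th. 2 follows from Th. 1.

### C. Chains in a Box

For a length $L>L_0$ we define
$$r=q\sqrt{L_0/L},\quad \rho=q-r,\quad m=\frac{L\rho^2}{q},\quad \mu=n\rho^2,\quad \sigma=\frac{\mu^{1/3}}{r},\quad w=\frac{\sigma^2}{\rho}.\tag{11}$$
Here, $m=(\sqrt{qL}-\sqrt{(1-q)n})^2$ is the known first-order approximation of $S(0,L)$ [7]. The quantity $\sigma$ is the scale of the deviations from $m$, and $w$ is the width of the boxes that we consider.

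Direct calculation gives $Lr^2=q(1-q)n$, $m=(1-q)\mu/r^2$, $m'(L)=\rho$, $m''(L)=r/(2L)$, and
$$\rho\asymp\frac{L-L_0}{L},\qquad \sigma^3\asymp\frac{L\rho^2}{r},\qquad w\asymp\frac{L-L_0}{\mu^{1/3}}\asymp\frac{L\mu^{1/6}}{\sqrt n}.\tag{12}$$
If $L-L_0$ changes by a bounded factor, so does every quantity in Eq. (11). In the next three lemmas, $L>L_0$ is an integer and $\mu_0$ is a sufficiently large constant.

**Lemma 3 (Upper tail of the service).** *If $\mu\ge1$ and $\Lambda$ is an integer with $1\le\Lambda\le\sqrt n/4$, then*
$$\mathsf P[S(0,L)>m+C\Lambda^2\sigma]\le e^{-\Lambda/2}.$$

Put $x=\lfloor\mu^{1/30}\rfloor$. A path over $(\tau,t]$ with $0\le\tau\le w$ and $L-w\le t\le L$ is *cheap* if its cost is at most
$$m-\rho(L-t+\tau)+x\sigma.\tag{13}$$

**Lemma 4 (Disjoint cheap paths).** *If $\mu\ge\mu_0$, the probability that $x^2$ pairwise disjoint cheap paths exist is at most $1/e$.*

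A chain gives rise to disjoint geodesics by Lem. 1, and geodesics are likely to be cheap by Lem. 3. Following the strategy of [9], we amplify Lem. 4 by the BK inequality to obtain the next estimate.

**Lemma 5 (Chains in a box).** *If $\mu\ge\mu_0$, the trips in $[0,w]\times[L-w,L]$ contain a chain of size larger than $\mu^{1/10}$ with probability at most $C\sigma^2\exp(-c\mu^{1/60})$.*

By stationarity, the lemmas also apply after a shift in time.

### D. Upper Bound on Ladders

*1) Classes and Squares:* Fix a large constant $M$ and put $L_k=L_0+2^kM\sqrt n$ for $k\ge1$. Class 0 consists of the trips of length at most $L_0+M\sqrt n$. Class $k\ge1$ consists of those with length in $(L_0+2^{k-1}M\sqrt n,\,L_k]$. Let $\mu_k,\sigma_k,w_k$ be the values of Eq. (11) at $L_k$. By Eq. (12), $\mu_k\asymp\min\{4^kM^2,n\}$.

For each $k\ge1$, tile the $(i,j)$-plane by squares of side $\lfloor c_0w_k\rfloor$. If $c_0$ is small and $M$ is large, Eq. (12) shows that every square that can contain a trip of class $k$ lies in a shifted box of Lem. 5 with $\mu\asymp\mu_k$ and $\mu\ge\mu_0$. We consider only these squares. For a suitable constant $C_1$, call a square *bad* if it contains a chain of size larger than $C_1\mu_k^{1/10}$. Then
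$$\mathsf P[\text{a given square is bad}]\le C\sigma_k^2\exp(-c\mu_k^{1/60}).\tag{14}$$

An *antidiagonal* is a set of squares whose two indices have the same sum. A chain meets at most one square of each antidiagonal.

By Th. 1, a ladder has fewer than $n$ trips. If $u$ is its first exit, Eq. (6) shows that all its trips satisfy
$$i\le u+n,\qquad j\ge u.\tag{15}$$
Put $\Gamma=n^{0.51}$. A class and its trips are *short* if $2^kM\sqrt n\le\Gamma$, and *long* otherwise.

*2) Long Trips:* At most $C\ln H$ long classes occur within the horizon. They have $\mu_k\ge cn^{0.02}$ and $\sigma_k\le CH$. By Eq. (14), none of their squares within the horizon is bad, except with probability $H^C\exp(-cn^{1/3000})$.

By Eq. (15), the sum $i+j$ varies by at most $CL_k$ over the class $k$ trips of a ladder. These trips therefore meet at most $CL_k/w_k\le C\sqrt n\,\mu_k^{-1/6}$ antidiagonals. If no square is bad, the number of long trips in any ladder is at most
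$$\sum_{k\text{ long}}C\sqrt n\,\mu_k^{-1/15}\le C\sqrt n\,n^{-1/750}\ln H\le\sqrt n.\tag{16}$$

*3) Mean Number of Short Trips:* Divide the slots into consecutive blocks $I$ of size $\lceil n^{0.6}\rceil$. Let $X_I$ be the largest size of a chain of short trips with entry in $I$ and length larger than $L_0-\Gamma$. We show that
$$\mathsf E[X_I]\le Cn^{0.1}.\tag{17}$$

Since $\nu$ is integer-valued, the number of trips within an interval is at most the service in that interval. For $L\le2L_0$ with $\mu\ge1$ we have $r\asymp1$ and hence $m,\sigma\le C\mu$. Lem. 3 and the trivial bound $S(0,L)\le L$ then give
$$\mathsf E[S(0,L)^2]\le C\mu^2.\tag{18}$$

For class 0, split $I$ into $Cn^{0.1}$ pieces of at most $\sqrt n$ slots. The class 0 trips that enter in one piece lie within an interval of $\lceil L_0+(M+1)\sqrt n\rceil$ slots. By Eq. (18), their expected number is bounded by a constant.

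For a short class $k\ge1$, the trips that enter in $I$ lie on at most $Cn^{0.6}/w_k\le Cn^{0.1}\mu_k^{-1/6}$ antidiagonals. By Eq. (12), each antidiagonal has at most $C\mu_k^{1/3}$ squares of the class. We apply the Cauchy-Schwarz inequality with Eqs. (14) and (18), where $\sigma_k\asymp\mu_k^{1/3}$. The largest chain on one antidiagonal has expected size at most
$$C_1\mu_k^{1/10}+C\mu_k^{1/3}\cdot\mu_k\cdot\sigma_k\exp(-c\mu_k^{1/60})\le C\mu_k^{1/10}.$$
Class $k$ thus contributes at most $Cn^{0.1}\mu_k^{-1/15}$. As $\mu_k\asymp4^k$ for short classes, summation proves Eq. (17).

*4) Concentration:* Let $\mathcal E$ be the event that the following statements hold for all $\tau\in[0,3H]$ and all $l\le l'$:

- $S(\tau,t)=0$ whenever $t-\tau\le L_0-\Gamma$.
- Every path of cost zero that starts in slot $\tau+1$ and stays on links $l,\dots,l'$ has at most $\alpha(l'-l+1)+\Gamma$ cells.
- $S(\tau,t)\le n^{0.03}$ whenever $t-\tau\le L_0+2\Gamma$.

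We apply Chernoff's bound and Eq. (10) to the first two statements, and Lem. 3 with $L=\lceil L_0+2\Gamma\rceil$ and $\Lambda=\lfloor n^{0.01}\rfloor$ to the third. It follows that $\mathcal E$ fails with probability at most $H^C\exp(-cn^{0.01})$.

Assume $\mathcal E$, and let $I$ be a block that meets the horizon. By the first statement, the lower limit on the length in the definition of $X_I$ excludes no trip. Splitting $I$ into pieces of at most $\Gamma$ slots, the third statement gives $X_I\le n^{0.13}$.

The variable $X_I$ is determined by values $S(\tau,t)$ for which $\tau$ is within distance one of $I$ and $|t-\tau-L_0|\le2\Gamma$. A corresponding geodesic has at most $n^{0.03}$ cells of capacity one, which cut it into runs of outages. Applying the second statement to each run, every cell $(l,u)$ of the geodesic satisfies
$$u-\tau\le\alpha l+Cn^{0.54},\qquad t-u\le\alpha(n-l)+Cn^{0.54}.$$
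Consequently, $u-\alpha l$ is within distance $n^{0.55}$ of $I$.

For an arbitrary sample path, set the capacity of all cells outside this strip to one, recompute $X_I$, and truncate the result at $n^{0.13}$. Denote this variable by $Y_I$. The modification lowers no cost, and on $\mathcal E$ it leaves the above geodesics unchanged. Hence $Y_I=X_I$ on $\mathcal E$, and Eq. (17) gives $\mathsf E[Y_I]\le Cn^{0.1}$.

The strips of blocks with indices of equal parity are disjoint, so the corresponding $Y_I$ are independent. By Eq. (15), the short trips of a ladder enter in at most $Cn^{0.4}$ consecutive blocks. Hoeffding's inequality, applied to each parity, shows that the sum of $Y_I$ over such blocks exceeds its mean by $2\sqrt n$ with probability at most
$$2\exp\Bigl(-\frac{cn}{n^{0.4}\,n^{0.26}}\Bigr)=2\exp(-cn^{0.34}).$$
The mean is at most $C\sqrt n$. A union bound over at most $H$ positions shows that every ladder has at most $C\sqrt n$ short trips.

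Together with Eq. (16) and Th. 1, this gives $N(S)\le C\sqrt n$. The probabilities of all exceptional events sum to less than $\exp(-n^\gamma)$ for large $n$, because $\gamma<1/3000$. This completes the proof of Th. 2. ∎

## IV. Conclusions

We determined how many work-conserving links are needed to realize a service process in slotted time over a finite horizon. The answer is one more than the size of the largest ladder, and a priority schedule attains it. For long tandems of independent links with geometric wake-up times and Bernoulli service, the order is $\Theta(\sqrt n)$ with high probability over the range of horizons in Th. 2. In this range, inferring a larger hop count from end-to-end observations requires further assumptions about the links, such as their independence. The square-root law is asymptotic, and its constants were not optimized. It remains open whether $N(S)/\sqrt n$ converges and which exponents apply to other capacity distributions.

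## Appendix

*1) Proof of Lem. 1:* i) Let $\zeta$ and $\zeta'$ be geodesics over $(\tau,t']$ and $(\tau',t]$. Following $\zeta$ up to $\tau'$ and then $\max\{\zeta,\zeta'\}$ gives a path over $(\tau,t]$. Following $\min\{\zeta,\zeta'\}$ up to $t$ and then $\zeta$ gives a path over $(\tau',t']$. The two new paths have the same total cost as $\zeta$ and $\zeta'$.

ii) Choose the smallest $u\in[\tau',t]$ with $\pi(u)\le\pi'(u+1)$. Following $\pi$ up to $u$ and then $\pi'$ gives a path over $(\tau,t']$. Following $\pi'$ up to $u$ and then $\pi$ gives a path over $(\tau',t]$, because for $\tau'<u<t$ minimality yields $\pi'(u)<\pi(u-1)\le\pi(u+1)$. The total cost is unchanged, so the expression in Eq. (5) is at most zero. A common cell in slot $u$ implies $\pi(u)=\pi'(u)\le\pi'(u+1)$. ∎

*2) Proof of Lem. 2:* Put $u=e_{l+1}(a)$ and suppose that $e_l(b)\le u<e_{l+1}(b)$. Then $j_b>u$, so there is a chain $b=b_1\prec\dots\prec b_l$ with $i_{b_l}\le u+l-1$.

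If $j_a<j_b$, prefixing $a$ to this chain gives $e_{l+1}(a)\le u-1$, which is false. Hence $j_a\ge j_b>u$, and there is a chain $a=a_0\prec\dots\prec a_l$ with $i_{a_l}=u+l$. For $1\le k\le l$, two relations are impossible:

- If $a_{k-1}\prec b_k$, the chain $a_0,\dots,a_{k-1},b_k,\dots,b_l$ gives $e_{l+1}(a)\le u-1$.
- If $b_k\prec a_k$, the chain $b_1,\dots,b_k,a_k,\dots,a_l$ gives $e_{l+1}(b)\le u$.

Thus $i_{a_{k-1}}<i_{b_k}$ implies $j_{b_k}\le j_{a_{k-1}}<j_{a_k}$, and therefore $i_{a_k}\le i_{b_k}$. For $k<l$ this gives $i_{a_k}<i_{b_{k+1}}$. Starting from $i_{a_0}<i_{b_1}$, induction yields $i_{a_l}\le i_{b_l}$, a contradiction. ∎

*3) Known Results:* Consider $\tilde n$ links with independent Bernoulli capacities, where link $l$ has parameter $q_l\in(0,1)$. Define $\lambda_1+\dots+\lambda_K$ as the largest number of outages covered by $K$ paths over $(0,L]$. Put $h_k=L-\lambda_k+k-1$ for $1\le k\le\tilde n$, so that $h_1=S(0,L)$. We use the following facts.

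(F1) The sequence $\lambda$ is a partition with distribution
$$\mathsf P[\lambda]=s_\lambda(y_1,\dots,y_{\tilde n})\,s_{\lambda'}(1^L)\prod_l(1+y_l)^{-L},\qquad y_l=\frac{1-q_l}{q_l},$$
where $s_\lambda$ is the Schur polynomial and $\lambda'$ is the conjugate partition. This is the dual RSK correspondence [14] together with Greene's theorem [15]. Both are applied to the word that lists the links in outage slot by slot, in decreasing order within each slot.

(F2) If $\tilde n=n$ and all $q_l=q$, the points $h_1<\dots<h_n$ form the Krawtchouk ensemble [8]. Let $\varphi_k$ be the orthonormal polynomials of the binomial distribution with parameters $L+n-1$ and $q$, multiplied by the square root of this distribution. The ensemble is determinantal, and its kernel is the projection $\Pi$ onto $\varphi_0,\dots,\varphi_{n-1}$. In particular,
$$\mathsf P[h_1>z]=\det(\mathrm{Id}-\Pi\,1_{[0,z]}\Pi)\le\exp(-\operatorname{tr}\Pi\,1_{[0,z]}\Pi).$$
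With suitable signs, the three-term recurrence is $h\varphi_k=\eta_k\varphi_k-\xi_{k+1}\varphi_{k+1}-\xi_k\varphi_{k-1}$, where
$$\xi_k=\sqrt{q(1-q)k(L+n-k)},\qquad \eta_k=q(L+n-1-k)+(1-q)k.$$

(F3) The BK inequality [16] states that a decreasing event $E$ of finitely many independent Bernoulli variables occurs $x$ times on disjoint sets of variables with probability at most $\mathsf P[E]^x$.

*4) Proof of Lem. 3:* We construct $\Lambda$ orthogonal functions in the range of $\Pi$ that are concentrated near $m$. Put $d=\lceil\sqrt n\,\mu^{-1/6}\rceil$, so that $3\le d\le2\sqrt n\,\mu^{-1/6}$ and $\Lambda d\le n/2$.

For $k\in[n-\Lambda d,n]$ we have $\xi_k\le Cn/r$, and consecutive values of $\xi_k$ differ by at most $C/r$. Further,
$$\eta_k-2\xi_k=\bigl(\sqrt{q(L+n-k)}-\sqrt{(1-q)k}\bigr)^2-q.$$
The bracket equals $\sqrt m\le\mu^{1/2}/r$ at $k=n$, and its derivative in $k$ is $O(n^{-1/2})$. Hence
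$$|\eta_k-2\xi_k-m|\le1+C\Bigl(\frac{\sqrt m\,\Lambda d}{\sqrt n}+\frac{\Lambda^2d^2}{n}\Bigr)\le C\Lambda^2\sigma.$$

For each $k_0\in\{n-d,\dots,n-\Lambda d\}$, let $f_k=\sin^2(\pi(k-k_0)/d)$ on $[k_0,k_0+d]$ and $f_k=0$ elsewhere. The resulting $\Lambda$ functions $\psi=\sum_kf_k\varphi_k$ are orthogonal and lie in the range of $\Pi$. The coefficient of $\varphi_k$ in $(h-m)\psi$ is
$$(\eta_k-2\xi_k-m)f_k-\xi_k(f_{k-1}-2f_k+f_{k+1})-(\xi_{k+1}-\xi_k)f_{k+1}.$$
The second differences of $f$ are $O(d^{-2})$ and vanish outside $[k_0,k_0+d]$, while $\|\psi\|^2\asymp d$. Therefore
$$\frac{\|(h-m)\psi\|}{\|\psi\|}\le C\Bigl(\Lambda^2\sigma+\frac{n}{rd^2}+\frac1r\Bigr)\le C\Lambda^2\sigma.$$
By Chebyshev's inequality, each $\psi$ has at least half of its squared norm on $[0,z]$, where $z=m+2C\Lambda^2\sigma$. The trace in (F2) is thus at least $\Lambda/2$. ∎

*5) A Moment Formula:* In the setting of (F1), let $\varepsilon\in(0,1)$ and define
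$$\Phi=\mathsf E\sum_{k=1}^{\tilde n}(1-\varepsilon)^{h_k},\qquad g(v)=(1-\varepsilon v)^L\prod_{l=1}^{\tilde n}\Bigl(1+\varepsilon\frac{(1-q_l)v}{q_l-v}\Bigr).$$
We claim that
$$\Phi\le\frac1{2\pi\varepsilon}\oint\frac{|g(v)|}{|v|\,|v-1|}\,|dv|\tag{19}$$
for every circle that encloses all $q_l$, has $0$ in its exterior, and does not pass through $1$.

The derivation is the standard application of Macdonald's first difference operator to Schur polynomials [17]. By continuity, we may assume that the $q_l$ are distinct. Put $V(y)=\prod_{l<k}(y_l-y_k)$, so that $Vs_\lambda=\det[y_l^{\lambda_k+\tilde n-k}]$. Consider the operator that replaces $y_l$ by $zy_l$ and sums over $l$. It multiplies $Vs_\lambda$ by $\sum_kz^{\lambda_k+\tilde n-k}$. Applying it to the identity $\sum_\lambda s_{\lambda'}(1^L)Vs_\lambda=V\prod_l(1+y_l)^L$ gives
$$\mathsf E\sum_kz^{\lambda_k+\tilde n-k}=\sum_l\Bigl(\frac{1+zy_l}{1+y_l}\Bigr)^L\prod_{k\ne l}\frac{zy_l-y_k}{y_l-y_k}.$$
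We insert $z=1/(1-\varepsilon)$ and multiply by $(1-\varepsilon)^{L+\tilde n-1}$ to obtain
$$\Phi=\sum_l(1-\varepsilon q_l)^L\prod_{k\ne l}\Bigl(1+\varepsilon\frac{(1-q_k)q_l}{q_k-q_l}\Bigr).$$
This is the sum of the residues of $g(v)/(\varepsilon v(v-1))$ at the points $q_l$. The residue at $1$ is $(1-\varepsilon)^{L+\tilde n}/\varepsilon>0$. Hence Eq. (19) holds whether or not the circle encloses $1$.

*6) Proof of Lem. 4:* Put $K=x^2$, $\delta=x\rho/\sigma$, and $\varepsilon=1/(x\sigma)$. For large $\mu_0$ we have $\delta\le r$, $\varepsilon\le1/4$, and $K\varepsilon\le1$. Also, $\delta w=x\sigma$. We add $K$ independent links in front of the tandem and $K$ behind it, all with parameter $\rho+\delta\le q$. We estimate $\Phi$ for the enlarged tandem from both sides.

Condition on the original links, and suppose that they contain $K$ disjoint cheap paths. Extend each path to $(0,L]$, using a front link and a rear link of its own. The extended paths are disjoint. By Eq. (13), each has conditional mean cost at most $m+x\sigma+2\delta w=m+3x\sigma$. Their total cost is at least $\sum_{k\le K}(L-\lambda_k)$, by the definition of $\lambda$.

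Let $P$ be the probability in the lemma. Jensen's inequality gives
$$\Phi\ge PK(1-\varepsilon)^{m+3x\sigma+K}\ge cPK(1-\varepsilon)^m.\tag{20}$$

For the upper estimate, we use the circle $v=\rho+\tilde r(1-e^{\mathrm i\phi})$, with $\tilde r=r$ if $r\le(1-q)/2$ and $\tilde r=1$ otherwise. In both cases $r\le\tilde r\le Cr$, and on the circle $|v|\ge\rho$ and $|v-1|\ge(1-q)/2$.

The center of the circle is at least $q$, so $|q_l-v|\ge q_l-\rho>0$ for every link. Each factor of the product in $g$ can be written as
$$1-\varepsilon(1-q_l)+\frac{\varepsilon q_l(1-q_l)}{q_l-v},$$
so its modulus is largest at $v=\rho$. Moreover,
$$|1-\varepsilon v|^2=(1-\varepsilon\rho)^2-2\varepsilon\tilde r\bigl(1-\varepsilon(\rho+\tilde r)\bigr)(1-\cos\phi)\le(1-\varepsilon\rho)^2e^{-\varepsilon\tilde r(1-\cos\phi)}.$$
By Eqs. (19) and (12),
$$\Phi\le\frac{Cg(\rho)}{\varepsilon\rho}\sqrt{\frac{r}{\varepsilon L}}\le Cg(\rho)\,x^{3/2}.\tag{21}$$

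It remains to bound $g(\rho)$. The added links contribute a factor of at most $\exp(2K\varepsilon\rho/\delta)=e^2$. The remaining factor is $(1-\varepsilon\rho)^L(1+\varepsilon\beta)^n$, where $\beta=(1-q)\rho/r$. From Eq. (11),
$$L\rho-n\beta=m,\qquad L\rho^2+n\beta^2=m,\qquad n\beta^3\le\sigma^3,\qquad m\le\sigma^3.$$
Expanding the logarithms to third order, we find
$$
\begin{aligned}
L\ln(1-\varepsilon\rho)+n\ln(1+\varepsilon\beta)&\le-m\Bigl(\varepsilon+\frac{\varepsilon^2}2\Bigr)+\frac{n\beta^3\varepsilon^3}3\\
&\le m\ln(1-\varepsilon)+2\sigma^3\varepsilon^3.
\end{aligned}
$$
As $\sigma\varepsilon\le1$, it follows that $g(\rho)\le C(1-\varepsilon)^m$. Eqs. (20) and (21) now yield $P\le Cx^{-1/2}$, which is at most $1/e$ for large $\mu_0$. ∎

*7) Proof of Lem. 5:* For large $\mu_0$, Eq. (12) gives $2w\le(L-L_0)/2$. For $L'\in[L-2w,L]$ we therefore have $\mu(L')\ge1$ and $\sigma(L')\le C\sigma$. Taylor's theorem yields
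$$m(L')\le m-\rho(L-L')+Crw^2/L\le m-\rho(L-L')+C\sigma.$$

Consider the pairs $(\tau,t)$ in the box for which $\tau$ and $L-t$ are multiples of $\lceil\sigma/\rho\rceil$. There are at most $(\sigma+1)^2$ of them. We apply Lem. 3 to each, with $\Lambda=\lfloor c_1\sqrt x\rfloor$. Except with probability $(\sigma+1)^2e^{-\Lambda/2}$, all of them satisfy
$$S(\tau,t)\le m-\rho(L-t+\tau)+C\Lambda^2\sigma.$$
For any other pair in the box, we round $\tau$ down and $t$ up to this grid. This cannot decrease $S$, and it increases the right-hand side by at most $4\sigma$. For small $c_1$ and large $\mu_0$, all geodesics with endpoints in the box are then cheap.

Given a chain in the box, choose a geodesic over $(i_a,j_a]$ for each of its trips $a$. For $a\prec b$, the corresponding sum in Eq. (5) includes $\nu(b)>0$, so the geodesics are disjoint by Lem. 1 ii). A chain of size larger than $\mu^{1/10}\ge x^3$ thus provides $x$ disjoint occurrences of the decreasing event of Lem. 4. By (F3), these have probability at most $e^{-x}$. Finally,
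$$(\sigma+1)^2e^{-\Lambda/2}+e^{-x}\le C\sigma^2\exp(-c\mu^{1/60}).\qquad∎$$
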